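\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ncov}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Nearly tight Gabor frames on arbitrary sets\\ of large constant redundancy in prime dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

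\begin{document}
\maketitle

\begin{abstract}
We study how well-conditioned a finite Gabor frame $(g,\Lambda)$ can be made when the set $\Lambda\subset\Z_M\times\Z_M$ of time-frequency shifts is prescribed and only the window $g$ may be chosen. For prime $M$, we prove that every $\Lambda$ with $|\Lambda|\ge M$ admits a unit-norm window of constant modulus for which both frame bounds lie within $C\sqrt{|\Lambda|/M}$ of $|\Lambda|/M$, where $C$ is an absolute constant. A large constant redundancy therefore suffices for a nearly tight frame, whatever the structure of $\Lambda$. The error has the same order as for independent Gaussian vectors, and this order cannot be improved in general. We also show that, for prime $M$, one window can serve $K$ prescribed sets whose redundancies exceed a large multiple of $K$. This yields Gabor frames that withstand the adversarial loss of all but one of $K$ packets of coefficients. The proof is not constructive. It rests on a Borsuk--Ulam theorem in which the dimension of the target is replaced by the metric entropy of the image.
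\end{abstract}

\section{Introduction}

A frame describes a signal by more coefficients than its dimension, and this surplus protects the signal when coefficients are perturbed or lost. For $\Phi=\{\varphi_j\}_{j=1}^N\subset\C^M$, the protection against noise is measured by the \emph{frame bounds} $A_\Phi$ and $B_\Phi$, the best constants in
\[
A_\Phi\|x\|_2^2\le\sum_{j=1}^N|\langle x,\varphi_j\rangle|^2\le B_\Phi\|x\|_2^2,\qquad x\in\C^M.
\]
The system is a \emph{frame} when $A_\Phi>0$. Least squares reconstruction then amplifies relative noise by at most $\sqrt{B_\Phi/A_\Phi}$, and the frame is \emph{tight} when this factor equals one. A natural benchmark is given by $N\ge M$ independent Gaussian vectors of mean square norm one, whose frame bounds in high dimensions are close to $(\sqrt{N/M}\pm1)^2$.

We consider \emph{Gabor systems} $(g,\Lambda)$, which consist of the time-frequency shifts $\pi(\lambda)g$ of a \emph{window} $g\in\C^M$ along a \emph{frame set} $\Lambda\subset\Z_M\times\Z_M$. The frame set is often imposed from outside. It may list the available time slots and carriers, or the measurements that remain after known losses. The window, in contrast, is a design parameter. This leads to a basic question: \emph{which frame sets admit a window that generates a nearly tight frame?}

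A window has only $M$ entries, while the frame operator has $M^2$, so one might expect the answer to depend on the arithmetic structure of $\Lambda$. We show that in prime dimensions there is no structural obstruction once the \emph{redundancy} $|\Lambda|/M$ exceeds a constant determined by the desired accuracy.

\subsection{Related work}

The qualitative form of the question was settled by Lawrence, Pfander, and Walnut for prime $M$, and by Malikiosis for all $M$.

\begin{theorem}[\cite{LPW,Mal}]\label{th:LPW}
For almost every $g\in\C^M$, all systems $(g,\Lambda)$ with $|\Lambda|\ge M$ are frames.
\end{theorem}

The proofs are algebraic and do not provide dimension-free frame bounds. Quantitative work has concentrated on random windows. Pfander and Rauhut~\cite{PR} showed that any $cM/\log M$ prescribed shifts of a Steinhaus window are nearly orthonormal with high probability. Salanevich~\cite{Sal} and Salanevich and Strachan~\cite{SS} studied how the bounds of overcomplete systems depend on the structure and size of $\Lambda$, and their work is our starting point. For Steinhaus windows, \cite{SS} gives nearly tight frames when $\Lambda=F\times\Z_M$, when $\Lambda$ fills most of such a set with $|F|$ proportional to $M$, and when $\Lambda$ is random of size $M^{1+\eta}$. For general $\Lambda$, it gives an upper frame bound, which has the right order when $|\Lambda|$ is proportional to $M^2$.

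Matrix chaos inequalities~\cite{HP,BLNvH} also apply to random windows, at the price of factors logarithmic in $M$. Some dependence on $M$ is unavoidable there: at any fixed redundancy, Gaussian and Steinhaus windows become arbitrarily ill-conditioned on certain frame sets (Example~\ref{ex:random}). The theorem of Marcus, Spielman, and Srivastava~\cite{MSS} is free of logarithms, but it addresses the opposite problem of selecting $\Lambda$ for a given window.

For matrices that depend \emph{linearly} on a vector of signs, a similar logarithm was recently removed in the proofs of the matrix Spencer conjecture by Akbas and Sra~\cite{AS} and Kathuria~\cite{Kat}, see also~\cite{BK}. We use an estimate of this kind. It does not by itself produce a lower frame bound, because the frame operator is quadratic in $g$ and a lower bound is a nonconvex constraint.

Stability under adversarial erasures was formalized by Fickus and Mixon~\cite{FM}. For Gabor frames with the Alltop window, \cite{SS} proves such stability at constant erasure rates below one half, using a number of vectors proportional to $M^2$.

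\subsection{Main results}

We call a window \emph{flat} if $|g(j)|=M^{-1/2}$ for all $j$. Our main result is a quantitative counterpart of Theorem~\ref{th:LPW} in prime dimensions.

\begin{theorem}\label{th:main}
There is an absolute constant $C\ge1$ with the following property. For every prime $M$ and every $\Lambda\subset\Z_M\times\Z_M$ with $|\Lambda|\ge M$, there is a flat window $g$ such that
\[
\frac{|\Lambda|}{M}-C\sqrt{\frac{|\Lambda|}{M}}\le A_{(g,\Lambda)}\le B_{(g,\Lambda)}\le\frac{|\Lambda|}{M}+C\sqrt{\frac{|\Lambda|}{M}}.
\]
In particular, if $\delta\in(0,1)$ and $|\Lambda|\ge C^2\delta^{-2}M$, both frame bounds lie between $(1-\delta)|\Lambda|/M$ and $(1+\delta)|\Lambda|/M$.
\end{theorem}

The order of the error term is optimal, even among windows that are not flat (Proposition~\ref{pr:sharp}). Our second result concerns erasures.

\begin{theorem}\label{th:packets}
Let $M$ be prime, $\delta\in(0,1)$, and let $\Lambda_1,\dots,\Lambda_K\subset\Z_M\times\Z_M$ have at least $C^2\delta^{-2}KM$ points each, where $C\ge1$ is an absolute constant. Then there is a single flat window $g$ such that
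\[
(1-\delta)\frac{|\Lambda'|}{M}\le A_{(g,\Lambda')}\le B_{(g,\Lambda')}\le(1+\delta)\frac{|\Lambda'|}{M}
\]
for each $\Lambda'\in\{\Lambda_1,\dots,\Lambda_K\}$. If the sets are disjoint, the same holds for every nonempty union $\Lambda'$ of them.
\end{theorem}

Thus, when the coefficients travel in $K$ packets of this size and of arbitrary shape, an adversary may delete any $K-1$ packets. Some restriction on the erasure patterns is necessary: if $|F|$ is bounded, no window keeps $(g,F\times\Z_M)$ uniformly well-conditioned under all erasures of a fixed positive rate (Proposition~\ref{pr:noNERF}).

The idea of the proofs is as follows. If $g$ is a poor window, a matrix $V(g)$ from a suitable dual set certifies this through a large value of $\langle V(g)g,g\rangle$. We choose $V(g)$ continuously, and equivariantly under a cyclic group of time-frequency shifts. The Borsuk--Ulam theorem cannot make $V(g)$ vanish, since that would mean solving about $M^2$ equations in $2M$ unknowns. However, the dual set can be covered by $e^{\varepsilon M}$ small balls, and so can the relevant vectors $V(g)g$. We show that a map with such an image can be made small at the cost of only $O(\varepsilon M)$ equations.

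\subsection{Notation}

We write $\|\cdot\|_2$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The standard basis of $\C^M$ is $\{e_j\}_{j\in\Z_M}$, and $\omega=e^{2\pi i/M}$. We also regard $\C^M$ as a real Euclidean space with inner product $\operatorname{Re}\langle x,y\rangle$. The real space $\mathbb{H}_M$ of Hermitian $M\times M$ matrices has inner product $\Tr(VW)$. The standard Gaussian measure of a real Euclidean space is $\gamma$, and $\Ncov(T,r)$ is the least number of closed balls of radius $r$ that cover $T$. A \emph{Steinhaus window} is a flat window with independent uniform phases, and a \emph{Gaussian window} has distribution $\mathcal{CN}(0,\frac1MI_M)$.

\medskip

Section~\ref{sec:background} recalls the facts on Gabor frames and covering numbers that we need. Section~\ref{sec:BU} contains the topological tool. We prove Theorem~\ref{th:main} and its sharpness in Section~\ref{sec:bounds}, treat erasures in Section~\ref{sec:erasures}, and list open problems in Section~\ref{sec:discussion}. The probabilistic tools are in the Appendix.

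\section{Background}\label{sec:background}

\subsection{Gabor frames}

\begin{definition}[Gabor system]
The \emph{time-frequency shift} by $(k,\ell)\in\Z_M^2$ is the unitary operator given by $\pi(k,\ell)e_j=\omega^{\ell(j+k)}e_{j+k}$. The \emph{Gabor system} $(g,\Lambda)$ is the family $\{\pi(\lambda)g\}_{\lambda\in\Lambda}$. Its \emph{frame operator} is $S_\Lambda=\sum_{\lambda\in\Lambda}\pi(\lambda)gg^*\pi(\lambda)^*$.
\end{definition}

The frame bounds are the extreme eigenvalues of $S_\Lambda$. Put $[(k,\ell),(k',\ell')]=\ell k'-k\ell'$. Direct computation gives
\begin{equation}\label{eq:weyl}
\Tr\big(\pi(\lambda)^*\pi(\mu)\big)=M\,\mathbf{1}_{\lambda=\mu},\qquad
\pi(\lambda)\pi(\mu)\pi(\lambda)^*=\omega^{[\lambda,\mu]}\pi(\mu).
\end{equation}
Hence the shifts form an orthogonal basis of $\C^{M\times M}$. Expanding a matrix $W$ in this basis, we obtain
\begin{equation}\label{eq:twirl}
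\sum_{\lambda\in\Z_M^2}\pi(\lambda)W\pi(\lambda)^*=M\Tr(W)I_M.
\end{equation}

\begin{example}[Random windows]\label{ex:random}
Fix an integer $\rho\ge1$. For $\Lambda=\{1,\dots,\rho\}\times\Z_M$, the frame operator is diagonal with entries $M\sum_{k=1}^\rho|g(j-k)|^2$, see \cite[Proposition~4.1]{SS}. For a Gaussian window, $\lfloor M/\rho\rfloor$ of these entries are independent and have a fixed Gamma distribution. Therefore $A_{(g,\Lambda)}\to0$ and $B_{(g,\Lambda)}\to\infty$ in probability as $M\to\infty$.

The same happens for a Steinhaus window and $\Lambda=\Z_M\times\{1,\dots,\rho\}$. The eigenvalues are then given by the same formula for the unitary Fourier transform $\hat g$. By the central limit theorem, any fixed number of entries of $\sqrt M\hat g$ are asymptotically independent complex Gaussians.
\end{example}

\subsection{Covering numbers of dual sets}

\begin{definition}\label{def:bounded}
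Let $X$ be a real-linear map from a Euclidean space $E$ to complex matrices of some fixed, possibly rectangular, size. Let $X_i$ be the images of an orthonormal basis of $E$. For $\sigma>0$, we call $X$ \emph{$\sigma$-bounded} if
\[
\Big\|\sum_iX_iX_i^*\Big\|\le\sigma^2,\qquad\Big\|\sum_iX_i^*X_i\Big\|\le\sigma^2,\qquad\sum_i\|X_i\|_{\HS}^2\le\sigma^2M.
\]
The \emph{dual set} of $X$ is $T_X=\{a\in E:\langle a,y\rangle\le\|X(y)\|\text{ for all }y\in E\}$.
\end{definition}

These sums do not depend on the basis. The set $T_X$ is compact, convex, and symmetric, and $\max_{a\in T_X}\langle a,y\rangle=\|X(y)\|$. By the Cauchy--Schwarz inequality, $\|X(y)\|\le\sigma\|y\|_2$, so the elements of $T_X$ have norm at most $\sigma$.

\begin{lemma}\label{lm:nearest}
Let $X$ be $\sigma$-bounded, and let $a_X(y)$ be the point of $T_X$ nearest to $y$. The map $a_X$ is continuous, commutes with every orthogonal map that preserves $\|X(\cdot)\|$, and satisfies
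\[
\|X(y)\|\le\langle a_X(y),y\rangle+\sigma^2/2.
\]
\end{lemma}
\begin{proof}
The nearest point map of a compact convex set is continuous and commutes with the isometries preserving that set. The inequality holds because $a_X(y)$ maximizes $\langle a,y\rangle-\frac12\|a\|_2^2$ over $T_X$.
\end{proof}

\begin{proposition}\label{pr:cover}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon\ge1$, depending only on $\varepsilon$, such that every $\sigma$-bounded map $X$ on $E$ satisfies
\begin{enumerate}
\item[(i)] $\Ncov(T_X,C_\varepsilon\sigma/\sqrt M)\le e^{\varepsilon M}$;
\item[(ii)] $\gamma\{y\in E:\|X(y)\|\le C_\varepsilon\sigma\}\ge\frac12e^{-\varepsilon M}$, provided $\dim E\le2M$.
\end{enumerate}
\end{proposition}

We claim no novelty for this proposition. Part (ii) is a form of the small-ball estimate behind the matrix Spencer theorem~\cite{AS,BK}, and the covering formulation goes back to Dadush, Jiang, and Reis~\cite{DJR}. The Appendix contains a short proof of the form stated here.

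\section{A Borsuk--Ulam theorem for maps of small entropy}\label{sec:BU}

Let $q$ be a prime. We call a finite-dimensional Euclidean space with an orthogonal action of $\Z_q$ \emph{free} if $0$ is its only fixed vector. Since $q$ is prime, the action is then free away from $0$. We use the following version of the Borsuk--Ulam theorem.

\begin{theorem}[\cite{Dold}]\label{th:Dold}
Let $E$ and $E'$ be free, with $\dim E'<\dim E$. Every continuous equivariant map from a centered sphere in $E$ to $E'$ has a zero.
\end{theorem}

In the next theorem, the space $E_1$ may have arbitrary dimension. The proof adapts the Morse index argument of Andreotti and Frankel, see \cite[\S7]{Mil}. A related comparison between entropy and topological dimension appears in the theory of mean dimension~\cite{LW}.

\begin{theorem}\label{th:BU}
Let $E_0,E_1,E_2$ be free, let $\mathbb S$ be a centered sphere in $E_0$, and let $F_1\colon\mathbb S\to E_1$ and $F_2\colon\mathbb S\to E_2$ be continuous and equivariant. Suppose that $\Ncov(F_1(\mathbb S),r)\le n$ for some $r>0$, and that
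\[
6\log(qn)+3+\dim E_2<\dim E_0.
\]
Then there is $x\in\mathbb S$ with $\|F_1(x)\|_2\le4r$ and $F_2(x)=0$.
\end{theorem}

\begin{proof}
The set $Z=\{y\in F_1(\mathbb S):\|y\|_2\ge4r\}$ is compact and invariant. If it is empty, we apply Theorem~\ref{th:Dold} to $F_2$. Otherwise, choose at most $n$ points of $Z$ whose $2r$-balls cover $Z$, and let $Z_0$ be the union of their orbits. Put $L=\log(qn)$, so that $|Z_0|\le e^L$. Let $\beta=L/(4r^2)$ and consider the smooth invariant function
\[
\psi(y)=-\log\sum_{z\in Z_0}e^{-\beta\|y-z\|_2^2},\qquad y\in E_1.
\]
It satisfies $\beta\dist(y,Z_0)^2-L\le\psi(y)\le\beta\dist(y,Z_0)^2$. Hence $\psi\le L$ on $Z$. On $\{\psi\le2L\}$ we have $\dist(y,Z_0)\le\sqrt{12}\,r<4r$, so this set is compact and does not contain $0$.

Fix $y$ with $\psi(y)\le2L$. The weights $w_z=\exp(\psi(y)-\beta\|y-z\|_2^2)$ form a probability distribution on $Z_0$. If $\Sigma$ is its covariance matrix, then
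\[
\nabla^2\psi(y)=2\beta I-4\beta^2\Sigma,
\]
and
\[
\beta\Tr\Sigma\le\sum_zw_z\,\beta\|y-z\|_2^2=\psi(y)-\sum_zw_z\log w_z\le3L.
\]
At most $6L$ eigenvalues of $\Sigma$ can therefore reach $1/(2\beta)$. Thus $\nabla^2\psi(y)$ has at most $6L$ nonpositive eigenvalues.

Choose a regular value $c\in(L,2L)$ and put $\Omega=\{\psi\le c\}\supset Z$. The action on $\Omega$ is free, so $\Omega/\Z_q$ is a compact manifold with boundary, and $\psi$ descends to it. Perturb $\psi$ on this quotient, away from the boundary, to a Morse function. By compactness, a sufficiently small $C^2$ perturbation preserves the bound on the number of nonpositive Hessian eigenvalues. All critical points then have index at most $6L$. Hence $\Omega/\Z_q$ is homotopy equivalent to a CW complex of dimension at most $6L$, see \cite[Theorem~3.5 and Corollary~6.8]{Mil}.

Let $m$ be the least integer with $2m-1\ge6L$, so that $2m\le6L+3$. Let $\Z_q$ act on $\C^m$ by multiplication by roots of unity. The principal bundle $\Omega\to\Omega/\Z_q$ is classified by a map to the lens space $S^\infty/\Z_q$. By cellular approximation, this map is homotopic to a map into the skeleton $S^{2m-1}/\Z_q$. We obtain a continuous equivariant map $\theta\colon\Omega\to S^{2m-1}\subset\C^m$.

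Finally, define $\Theta(x)=(\|F_1(x)\|_2-4r)\,\theta(F_1(x))$ if $F_1(x)\in Z$, and $\Theta(x)=0$ otherwise. This map is continuous and equivariant. Since $2m+\dim E_2<\dim E_0$, Theorem~\ref{th:Dold} gives a zero of $(\Theta,F_2)$, which is the required point.
\end{proof}

\section{Frame bounds for an arbitrary frame set}\label{sec:bounds}

Both main results follow from a theorem on weighted frame operators.

\begin{theorem}\label{th:mult}
Let $M$ be prime, let $f_1,\dots,f_K\colon\Z_M^2\to\R$, and put
\[
\tau=\max\Big\{\Big(\frac1M\sum_{s=1}^K\|f_s\|_2^2\Big)^{1/2},\ \max_s\|f_s\|_\infty\Big\}.
\]
There is a flat window $g$ such that, with an absolute constant $C\ge1$,
\[
\Big\|\sum_{\lambda\in\Z_M^2}f_s(\lambda)\Big(\pi(\lambda)gg^*\pi(\lambda)^*-\frac1MI_M\Big)\Big\|\le C\tau,\qquad s=1,\dots,K.
\]
\end{theorem}

Theorem~\ref{th:main} is the case $K=1$, $f_1=\mathbf 1_\Lambda$, in which $\tau=\sqrt{|\Lambda|/M}$.

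We start by normalizing, assuming $\tau>0$. By \eqref{eq:twirl}, the left-hand side does not change when we subtract from $f_s$ its mean. This does not increase $\|f_s\|_2$ and at most doubles $\|f_s\|_\infty$. After dividing by $2M\tau$, we may assume that
\begin{equation}\label{eq:normal}
\sum_\lambda f_s(\lambda)=0,\qquad\|f_s\|_\infty\le\frac1M,\qquad\sum_s\|f_s\|_2^2\le\frac1M.
\end{equation}
For $W\in\C^{M\times M}$, define the block diagonal matrix
\[
\G(W)=\bigoplus_{s=1}^K\G_s(W),\qquad\G_s(W)=\sum_\lambda f_s(\lambda)\pi(\lambda)W\pi(\lambda)^*.
\]
Writing $u=\sqrt M g$, we have to find $u\in\C^M$ such that
\begin{equation}\label{eq:goal}
|u(j)|=1\ \text{ for all }j,\qquad\|\G(uu^*)\|\le C/2.
\end{equation}
Every $u$ with unimodular entries satisfies $\|\G(uu^*)\|\le M\max_s\|f_s\|_1\le M^2$. We may therefore assume that $M\ge100$. In particular, $M$ is odd. These assumptions remain in force through Section~\ref{sec:proof}.

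\subsection{Three linear maps}

For $u\in\C^M$, let $\Row(u)$ and $\Col(u)$ be the block row and the block column formed by the matrices $\G(ue_j^*)$, $j\in\Z_M$. Define
\[
X(u)=\Row(u)\oplus\Col(u)\oplus\frac{u}{\sqrt M},\qquad Y_u(h)=\frac12\,\G(uh^*+hu^*),
\]
where $u/\sqrt M$ is viewed as an $M\times1$ matrix. The quantities estimated in the next proof are those that appear in the iterated Khintchine inequality~\cite{HP,BLNvH}.

\begin{lemma}\label{lm:maps}
The map $\G$ is $1$-bounded on $\mathbb H_M$, and $X$ is $3$-bounded on $\C^M$. If $\|X(u)\|\le\sigma$, then $Y_u$ is $\sigma$-bounded on $\C^M$. Moreover, $Vu\in T_{Y_u}$ for all $V\in T_\G$ and $u\in\C^M$.
\end{lemma}

\begin{proof}
By \eqref{eq:weyl},
\begin{equation}\label{eq:rowsum}
\sum_j\G_s(ue_j^*)\G_s(ue_j^*)^*=M\sum_\lambda f_s(\lambda)^2\pi(\lambda)uu^*\pi(\lambda)^*.
\end{equation}
Put $\G_{ij}=\G(e_ie_j^*)$, so that $\G_{ij}^*=\G_{ji}$. Summing \eqref{eq:rowsum} over $u=e_i$ gives
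\[
\Delta:=\sum_{i,j}\G_{ij}\G_{ij}^*=\sum_{i,j}\G_{ij}^*\G_{ij}=\bigoplus_sM\|f_s\|_2^2\,I_M.
\]
By \eqref{eq:normal}, $\|\Delta\|\le1$ and $\Tr\Delta\le M$. An orthonormal basis of $\mathbb H_M$ is also a complex orthonormal basis of $\C^{M\times M}$, and it yields the same sum $\Delta$. Hence $\G$ is $1$-bounded.

Next, consider the block matrices
\[
J=\sum_{i,j}e_ie_j^*\otimes\G_{ij},\qquad J'=\sum_{i,j}e_je_i^*\otimes\G_{ij}.
\]
Both are direct sums over $s$, and we claim that both have norm at most one. The $s$-th summand of $J$ is $\sum_\lambda f_s(\lambda)v_\lambda v_\lambda^*$, where $v_\lambda=\sum_ie_i\otimes\pi(\lambda)e_i$. These vectors are orthogonal with squared norm $M$, so the summand has norm $M\|f_s\|_\infty\le1$.

The $s$-th summand of $J'$ is $\sum_\lambda f_s(\lambda)\,\pi(\lambda)^*\otimes\pi(\lambda)$ multiplied by the unitary map that exchanges the tensor factors. Fix $c\in\Z_M$ and put $w_b=e_{c-b}\otimes e_b$. Then
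\[
\big(\pi(k,\ell)^*\otimes\pi(k,\ell)\big)w_b=\omega^{-\ell(c+k)}\,\omega^{2\ell(b+k)}w_{b+k}.
\]
So the span of the $w_b$ is invariant, and this operator acts on it as a unimodular multiple of $\pi(k,2\ell)$. Since $M$ is odd, the matrices $\pi(k,2\ell)$ are mutually orthogonal. The restriction of $\sum_\lambda f_s(\lambda)\,\pi(\lambda)^*\otimes\pi(\lambda)$ to this span thus has Hilbert--Schmidt norm $\sqrt M\|f_s\|_2\le1$. As $c$ varies, the spans decompose $\C^M\otimes\C^M$ orthogonally, which proves the claim.

The matrices $R_i=\Row(e_i)$ are the block rows of $J$, and the matrices $Q_i=\Col(e_i)$ are the block columns of $J'$. Therefore
\[
\sum_iR_iR_i^*=\sum_iQ_i^*Q_i=\Delta,\qquad\sum_iR_i^*R_i=J^*J,\qquad\sum_iQ_iQ_i^*=J'J'^*.
\]
Passing to a real orthonormal basis of $\C^M$ doubles these sums. The three quantities in Definition~\ref{def:bounded} for $X$ are thus at most $2$, $2$, and $2(2M+1)$, so $X$ is $3$-bounded.

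The map $Y_u$ takes Hermitian values, and
\[
\sum_j\big(Y_u(e_j)^2+Y_u(\mathrm ie_j)^2\big)=\frac12\big(\Row(u)\Row(u)^*+\Col(u)^*\Col(u)\big).
\]
This matrix has norm at most $\|X(u)\|^2$. By \eqref{eq:rowsum}, its trace is $M\|u\|_2^2\sum_s\|f_s\|_2^2\le\|u\|_2^2\le M\|X(u)\|^2$. This proves the statement on $Y_u$. Finally, for $V\in T_\G$ and $h\in\C^M$,
\[
\operatorname{Re}\langle Vu,h\rangle=\Tr\Big(V\,\frac{uh^*+hu^*}{2}\Big)\le\|Y_u(h)\|.\qedhere
\]
\end{proof}

\subsection{A covering estimate for the products $Vu$}

For fixed $u$, Lemma~\ref{lm:maps} and Proposition~\ref{pr:cover} cover the set $\{Vu:V\in T_\G\}$ by few balls. We now obtain a single cover that works as $u$ varies, provided $V$ is small in the Hilbert--Schmidt norm. The Gaussian translation argument comes from the proof of the dual Sudakov inequality, see \cite[Section~3.3]{LT}, and was used for Gaussian chaoses by Talagrand and by Lata{\l}a~\cite{Lat}.

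\begin{lemma}\label{lm:joint}
For $\varepsilon\in(0,1)$ and $t\ge1$ there is $C_{\varepsilon,t}>0$, depending only on $\varepsilon$ and $t$, such that the set
\[
\mathcal Z_t=\big\{Vu:\ V\in T_\G,\ \sqrt M\|V\|_{\HS}\le t,\ \|X(u)\|\le t\big\}
\]
satisfies $\Ncov(\mathcal Z_t,C_{\varepsilon,t}/\sqrt M)\le4e^{3\varepsilon M}$.
\end{lemma}

\begin{proof}
Put $\alpha=\sqrt\varepsilon/t$ and $C_{\varepsilon,t}=(4t+8C_\varepsilon^2)/\alpha$. Let $V_1u_1,\dots,V_nu_n\in\mathcal Z_t$ have pairwise distances greater than $C_{\varepsilon,t}/\sqrt M$. It suffices to show that $n\le4e^{3\varepsilon M}$.

Consider the symmetric convex sets
\[
D_i=\{\xi\in\C^M:\|X(\xi)\|\le3C_\varepsilon\}\cap\{\xi\in\C^M:\|V_i\xi\|_2\le2t/\sqrt M\}.
\]
By Proposition~\ref{pr:cover}(ii), the first set on the right has Gaussian measure at least $\frac12e^{-\varepsilon M}$. The second has measure at least $\frac12$ by Markov's inequality, since $\mathbb E\|V_i\xi\|_2^2=2\|V_i\|_{\HS}^2\le2t^2/M$. Also, $\|u_i\|_2\le\sqrt M\|X(u_i)\|$ gives $\|\alpha u_i\|_2^2\le\varepsilon M$. Lemma~\ref{lm:gauss}(i) and (ii) now imply
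\[
\gamma(D_i+\alpha u_i)\ge\tfrac14e^{-2\varepsilon M}.
\]
Hence some $y\in\C^M$ belongs to $D_i+\alpha u_i$ for all $i$ in a set $\mathcal I$ with $|\mathcal I|\ge\frac n4e^{-2\varepsilon M}$.

For $i\in\mathcal I$ we have $\|V_iy-\alpha V_iu_i\|_2\le2t/\sqrt M$. The points $V_iy$, $i\in\mathcal I$, therefore have pairwise distances greater than $(\alpha C_{\varepsilon,t}-4t)/\sqrt M=8C_\varepsilon^2/\sqrt M$. On the other hand, $\|X(y)\|\le3C_\varepsilon+1\le4C_\varepsilon$. By Lemma~\ref{lm:maps}, these points lie in the dual set of the $4C_\varepsilon$-bounded map $Y_y$. Proposition~\ref{pr:cover}(i) covers that set by at most $e^{\varepsilon M}$ balls of radius $4C_\varepsilon^2/\sqrt M$, each of which contains at most one of the points. So $|\mathcal I|\le e^{\varepsilon M}$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:mult}}\label{sec:proof}

\emph{Step 1: the group.} By \eqref{eq:weyl}, $\G_s(\pi(\mu))=m_s(\mu)\pi(\mu)$, where $m_s(\mu)=\sum_\lambda f_s(\lambda)\omega^{[\lambda,\mu]}$. By \eqref{eq:normal} and Parseval's identity, $m_s(0)=0$ and $\sum_{s,\mu}|m_s(\mu)|^2\le M$. Since $M$ is prime, the $M$ lines $\Gamma_b=\{(k,bk):k\in\Z_M\}$ meet only at the origin. We can thus fix $b$ such that
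\begin{equation}\label{eq:line}
\sum_s\sum_{\mu\in\Gamma_b}|m_s(\mu)|^2\le1.
\end{equation}
Let $U=\pi(1,b)$. Then $U^M=\omega^{bM(M+1)/2}I_M=I_M$, so $U$ generates an action of $\Z_M$ on $\C^M$, and on $\mathbb H_M$ by conjugation. As $\Tr U^k=0$ for $0<k<M$, the fixed space of $U$ has complex dimension one. Its orthogonal complement $E_0$ is free and has real dimension $2M-2$. Let $\Pi$ be the orthogonal projection onto $E_0$, and put $\mathbb S=\{u\in E_0:\|u\|_2^2=M\}$.

By \eqref{eq:weyl}, $\G_s(UWU^*)=U\G_s(W)U^*$, so $\|\G(\cdot)\|$ is invariant. The matrices $\Row(u)\Row(u)^*$ and $\Col(u)^*\Col(u)$ do not change when the basis $\{e_j\}$ is replaced by $\{Ue_j\}$. Hence $\|X(\cdot)\|$ is invariant too. By Lemma~\ref{lm:nearest}, the maps
\[
a(u)=a_X(u)\in T_X,\qquad V(u)=a_\G(uu^*)\in T_\G
\]
are continuous and equivariant, and for $u\in\mathbb S$,
\begin{equation}\label{eq:witness}
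\|X(u)\|\le\sqrt M\,\|\Pi a(u)\|_2+\tfrac92,\qquad\|\G(uu^*)\|\le\sqrt M\,\|\Pi V(u)u\|_2+\tfrac12.
\end{equation}

\emph{Step 2: the invariant part.} For $V\in T_\G$, let $V^{\mathrm{inv}}$ be its orthogonal projection onto the matrices that commute with $U$. By \eqref{eq:weyl}, $V^{\mathrm{inv}}=\sum_{\mu\in\Gamma_b}c_\mu\pi(\mu)$, and $\|V^{\mathrm{inv}}\|_{\HS}^2=M\sum_\mu|c_\mu|^2$. The definition of $T_\G$, the Cauchy--Schwarz inequality, and \eqref{eq:line} give
\[
\|V^{\mathrm{inv}}\|_{\HS}^2=\Tr(VV^{\mathrm{inv}})\le\|\G(V^{\mathrm{inv}})\|\le\max_s\sum_{\mu\in\Gamma_b}|c_\mu m_s(\mu)|\le\frac{\|V^{\mathrm{inv}}\|_{\HS}}{\sqrt M}.
\]
Therefore
\begin{equation}\label{eq:inv}
\sqrt M\,\|V^{\mathrm{inv}}\|_{\HS}\le1\qquad\text{for all }V\in T_\G.
\end{equation}

\emph{Step 3: the equivariant maps.} Set $\varepsilon=1/60$ and $t=26C_\varepsilon$. Define the continuous invariant functions
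\[
\nu(u)=\max\big\{\|X(u)\|,\sqrt M\|V(u)\|_{\HS}\big\},\qquad\chi(u)=\min\big\{1,\max\{0,2-\nu(u)/t\}\big\}.
\]
Then $\chi(u)=1$ when $\nu(u)\le t$, and $\chi(u)V(u)u\in\mathcal Z_{2t}$ for every $u$. On $\mathbb S$, put
\begin{align*}
F_1(u)&=\sqrt M\left(\frac{\Pi a(u)}{3C_\varepsilon},\ \frac{V(u)-V(u)^{\mathrm{inv}}}{C_\varepsilon},\ \frac{\chi(u)\,\Pi V(u)u}{C_{\varepsilon,2t}}\right),\\
F_2(u)&=\big(|u(j)|^2-1\big)_{j\in\Z_M}.
\end{align*}
The map $F_1$ is continuous and equivariant, with values in the free space
\[
E_1=E_0\oplus\{V\in\mathbb H_M:V^{\mathrm{inv}}=0\}\oplus E_0.
\]
Orthogonal projections do not increase covering numbers. Proposition~\ref{pr:cover}(i) for the first two components and Lemma~\ref{lm:joint} for the third thus give
\[
\Ncov\big(F_1(\mathbb S),\sqrt3\big)\le4e^{5\varepsilon M}.
\]
The map $F_2$ takes values in the space $E_2$ of real vectors with sum zero. This space has dimension $M-1$ and is free under cyclic shifts. Since $|(Uu)(j)|=|u(j-1)|$, the map $F_2$ is equivariant.

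\emph{Step 4: conclusion.} For $M\ge100$,
\[
6\log\big(4Me^{5\varepsilon M}\big)+3+(M-1)=\tfrac32M+6\log(4M)+2<2M-2.
\]
Theorem~\ref{th:BU} with $q=M$ provides $u\in\mathbb S$ such that $F_2(u)=0$ and $\|F_1(u)\|_2\le4\sqrt3<7$. The entries of $u$ are unimodular. The first component of $F_1$ and \eqref{eq:witness} give $\|X(u)\|\le21C_\varepsilon+\frac92\le t$. The second component and \eqref{eq:inv} give $\sqrt M\|V(u)\|_{\HS}\le7C_\varepsilon+1\le t$. Hence $\chi(u)=1$, and the third component and \eqref{eq:witness} yield
\[
\|\G(uu^*)\|\le7C_{\varepsilon,2t}+\tfrac12.
\]
The right-hand side is an absolute constant. This proves \eqref{eq:goal}, and with it Theorems~\ref{th:mult} and~\ref{th:main}.\qed

\subsection{Sharpness of the error term}

\begin{proposition}\label{pr:sharp}
Let $\rho\ge1$ be an integer and $M\ge16\rho^2$ a prime. There is a set $\Lambda$ with $\rho M\le|\Lambda|\le(\rho+1)M$ such that $B_{(g,\Lambda)}-A_{(g,\Lambda)}\ge\sqrt\rho$ for every unit-norm window $g$.
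\end{proposition}

\begin{proof}
Let $\Lambda=\Lambda_0\cup\Lambda_1$, where
\[
\Lambda_0=\{(x,x^2+a):x\in\Z_M,\ 1\le a\le\rho\},\qquad\Lambda_1=\{0\}\times\Z_M.
\]
Suppose that the frame bounds of $(g,\Lambda)$ satisfy $B-A<\sqrt\rho$. Since $A\le|\Lambda|/M\le\rho+1$, we have $B\le3\rho$. From $M\diag(|g(j)|^2)=S_{\Lambda_1}\preceq S_\Lambda$, we get $M\|g\|_4^4\le M\|g\|_\infty^2\le3\rho$.

Each $(k,\ell)$ with $k\ne0$ is the difference of exactly $\rho^2$ ordered pairs in $\Lambda_0$. By Parseval's identity, $\sum_{k\ne0}\sum_\ell|\langle\pi(k,\ell)g,g\rangle|^2=M-M\|g\|_4^4$. Consequently,
\[
\|S_{\Lambda_0}\|_{\HS}^2=\sum_{\lambda,\mu\in\Lambda_0}|\langle\pi(\lambda-\mu)g,g\rangle|^2\ge\rho M+\rho^2(M-3\rho).
\]
All diagonal entries of $S_{\Lambda_0}$ equal $\rho$, so its off-diagonal part has squared Hilbert--Schmidt norm at least $\rho M-3\rho^3$. Now $S_\Lambda=S_{\Lambda_0}+S_{\Lambda_1}-S_{\Lambda_0\cap\Lambda_1}$. The second term is diagonal, and the third has Hilbert--Schmidt norm at most $\rho$. Comparing off-diagonal parts, we obtain
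\[
\frac{\sqrt{\rho M}}2>\Big\|S_\Lambda-\frac{A+B}2I_M\Big\|_{\HS}\ge\sqrt{\rho M-3\rho^3}-\rho\ge\frac{\sqrt{13}-1}4\sqrt{\rho M},
\]
which is a contradiction.
\end{proof}

\section{Robustness to erasures}\label{sec:erasures}

We first treat erasure patterns taken from a known list, or composed of whole packets.

\begin{proof}[Proof of Theorem~\ref{th:packets}]
Apply Theorem~\ref{th:mult} to $f_s=\sqrt{M/|\Lambda_s|}\,\mathbf 1_{\Lambda_s}$. Here $\|f_s\|_2^2=M$ and $\|f_s\|_\infty\le1$, so $\tau=\sqrt K$. The resulting window satisfies
\[
\Big\|S_{\Lambda_s}-\frac{|\Lambda_s|}MI_M\Big\|\le C\sqrt{\frac{K|\Lambda_s|}M}\le\delta\,\frac{|\Lambda_s|}M,\qquad s=1,\dots,K.
\]
For a union of disjoint sets, we add these inequalities.
\end{proof}

The notion of erasure robustness in~\cite{FM} lets the adversary delete any fraction $p$ of the coefficients. Experiments in \cite[Section~6.1]{SS}, based on randomly drawn erasure patterns, suggested that $(g,F\times\Z_M)$ might have this property with $|F|$ bounded. The next result shows that this fails for every window. Thus Theorem~\ref{th:packets} cannot be extended to all erasure patterns at bounded redundancy.

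\begin{proposition}\label{pr:noNERF}
Fix an integer $\rho\ge1$, a rate $p\in(0,1)$, and $\kappa\ge1$. Let $M$ be a prime that is sufficiently large in terms of these parameters. For every $F\subset\Z_M$ with $|F|=\rho$ and every $g\ne0$, there is $\Lambda'\subset F\times\Z_M$ with $|\Lambda'|\ge(1-p)\rho M$ and $B_{(g,\Lambda')}\ge\kappa A_{(g,\Lambda')}$.
\end{proposition}

\begin{proof}
Put $v_j=(\overline{g(j-k)})_{k\in F}\in\C^\rho$ and $v_{\max}=\max_j\|v_j\|_2$. If some $v_j$ vanishes, the full system has lower frame bound zero. Otherwise, let $w_j=v_j/\|v_j\|_2$.

Fix an integer $n\ge10\kappa/(p^2(1-p))$, and split the unit sphere of $\C^\rho$ into finitely many pieces of diameter at most $n^{-1/2}$. By van der Waerden's theorem, for large $M$ there is an $n$-term arithmetic progression $P\subset\{0,\dots,M-1\}$ on which all $w_j$ lie in one piece. Let $d$ be its difference and $w$ a point of that piece. The set $\Omega=\{\ell\in\Z_M:\dist(\ell d/M,\Z)\ge p/4\}$ has at least $(1-p)M$ elements when $M\ge2/p$. We take $\Lambda'=F\times\Omega$.

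Let $x=\sum_{j\in P}e_j/\|v_j\|_2$. Its coefficients at frequency $\ell$ are
\[
\big(\langle x,\pi(k,\ell)g\rangle\big)_{k\in F}=w\sum_{j\in P}\omega^{-\ell j}+\sum_{j\in P}(w_j-w)\,\omega^{-\ell j}.
\]
For $\ell\in\Omega$, the geometric sum has modulus at most $2/p$. By Parseval's identity, the squared norms of the second term add up to at most $M$ over all $\ell$. The coefficients of $x$ on $\Lambda'$ thus have total energy at most $10M/p^2$, while $\|x\|_2^2\ge n/v_{\max}^2$. Hence $A_{(g,\Lambda')}\le10Mv_{\max}^2/(np^2)$. Testing on the standard basis gives $B_{(g,\Lambda')}\ge(1-p)Mv_{\max}^2$, and the choice of $n$ completes the proof.
\end{proof}

\section{Further discussion}\label{sec:discussion}

We have not proved Theorem~\ref{th:main} for composite $M$. Primality gives both the line in \eqref{eq:line} and the free action required in Theorem~\ref{th:BU}. Some hypothesis on the underlying group is necessary. Over $\Z_2^n$, with $M=2^n$, there are $M(M-1)/2$ time-frequency shifts whose matrices are real and antisymmetric. Each of them maps every window $g$ to a vector orthogonal to $\bar g$, so this frame set carries no frame at all. Obstructions for noncyclic groups are studied in~\cite{KPR,Mal2}. In our proof, this phenomenon is excluded by the bound on $J'$ in Lemma~\ref{lm:maps}.

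Three further questions remain open here. Our constant $C$ is large, and we do not know whether every fixed redundancy greater than one allows a bounded condition number. The topological argument gives no efficient way to find the window. Finally, we do not know whether an adapted window removes the logarithm from the undersampled result of~\cite{PR}, which would give uniformly stable identification of channels with any prescribed set of $cM$ shifts.

\begin{thebibliography}{99}
\small

\bibitem{AS} E.~Akbas and S.~Sra. A proof of the Matrix Spencer conjecture. arXiv:2608.28816, 2026.

\bibitem{ALO} Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{Proc. STOC}, 2015.

\bibitem{And} T.~W.~Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

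\bibitem{AMS} S.~Artstein, V.~Milman, and S.~J.~Szarek. Duality of metric entropy. \emph{Ann. of Math.} 159 (2004), 1313--1328.

\bibitem{BLNvH} A.~S.~Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, and R.~van Handel. Matrix chaos inequalities and chaos of combinatorial type. In \emph{Proc. STOC}, 2025.

\bibitem{BK} N.~Bansal and Y.~Kook. A simpler proof of the Matrix Spencer theorem. arXiv:2609.16100, 2026.

\bibitem{DJR} D.~Dadush, H.~Jiang, and V.~Reis. A new framework for matrix discrepancy: partial coloring bounds via mirror descent. In \emph{Proc. STOC}, 2022.

\bibitem{Dold} A.~Dold. Simple proofs of some Borsuk--Ulam results. \emph{Contemp. Math.} 19 (1983), 65--69.

\bibitem{FM} M.~Fickus and D.~G.~Mixon. Numerically erasure-robust frames. \emph{Linear Algebra Appl.} 437 (2012), 1394--1407.

\bibitem{HP} U.~Haagerup and G.~Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71 (1993), 889--925.

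\bibitem{Kat} T.~Kathuria. A walk from free probability to matrix discrepancy I: Matrix Spencer. arXiv:2609.18914, 2026.

\bibitem{KPR} F.~Krahmer, G.~E.~Pfander, and P.~Rashkov. Uncertainty in time-frequency representations on finite Abelian groups and applications. \emph{Appl. Comput. Harmon. Anal.} 25 (2008), 209--225.

\bibitem{Lat} R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34 (2006), 2315--2331.

\bibitem{LPW} J.~Lawrence, G.~E.~Pfander, and D.~Walnut. Linear independence of Gabor systems in finite dimensional vector spaces. \emph{J. Fourier Anal. Appl.} 11 (2005), 715--726.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LW} E.~Lindenstrauss and B.~Weiss. Mean topological dimension. \emph{Israel J. Math.} 115 (2000), 1--24.

\bibitem{Mal} R.-D.~Malikiosis. A note on Gabor frames in finite dimensions. \emph{Appl. Comput. Harmon. Anal.} 38 (2015), 318--330.

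\bibitem{Mal2} R.-D.~Malikiosis. Spark deficient Gabor frames. \emph{Pacific J. Math.} 294 (2018), 159--180.

\bibitem{MSS} A.~W.~Marcus, D.~A.~Spielman, and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182 (2015), 327--350.

\bibitem{Mil} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{PR} G.~E.~Pfander and H.~Rauhut. Sparsity in time-frequency representations. \emph{J. Fourier Anal. Appl.} 16 (2010), 233--260.

\bibitem{Roy} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48 (2014), 139--145.

\bibitem{Sal} P.~Salanevich. Extreme singular values of random time-frequency structured matrices. arXiv:1902.01062, 2019.

\bibitem{SS} P.~Salanevich and N.~Q.~D.~Strachan. Robustness to noise and erasures of Gabor frames in finite dimensions. arXiv:2509.01325, 2025.

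\end{thebibliography}

\appendix

\section{Appendix: Probability theory tools}

We state the known inequalities that we use and then prove Proposition~\ref{pr:cover}.

\begin{lemma}\label{lm:gauss}
Let $D,D'\subset\R^n$ be closed symmetric convex sets, let $y\in\R^n$, and let $\xi$ have distribution $\gamma$.
\begin{enumerate}
\item[(i)] $e^{-\|y\|_2^2/2}\gamma(D)\le\gamma(D+y)\le\gamma(D)$.
\item[(ii)] $\gamma(D\cap D')\ge\gamma(D)\gamma(D')$.
\item[(iii)] For nonempty bounded $T\subset\R^n$ and $r>0$, we have $\log\Ncov(T,r)\le c_0r^{-2}\big(\mathbb E\sup_{a\in T}\langle a,\xi\rangle\big)^2$, where $c_0$ is an absolute constant.
\end{enumerate}
\end{lemma}

The lower bound in (i) follows from $\gamma(D+y)=e^{-\|y\|_2^2/2}\int_D\cosh\langle x,y\rangle\,d\gamma(x)$, and the upper bound is Anderson's inequality~\cite{And}. Part (ii) is the Gaussian correlation inequality~\cite{Roy}, and (iii) is Sudakov's inequality \cite[Section~3.3]{LT}.

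\begin{theorem}[Duality of entropy~\cite{AMS}]\label{th:AMS}
There are absolute constants $c_1,c_2\ge1$ such that, for every symmetric convex body $T\subset\R^n$ with polar $T^\circ$ and every $r>0$, the Euclidean unit ball can be covered by at most $\Ncov(T,r)^{c_2}$ translates of $c_1rT^\circ$.
\end{theorem}

\subsection{Covering numbers of matrix series}

Fix a number $D>0$. Call a finite family $H=(H_1,\dots,H_n)$ of Hermitian matrices of any common size \emph{admissible} if
\[
\sum_iH_i^2\preceq I,\qquad\sum_i\Tr H_i^2\le D.
\]
A \emph{state} is a positive semidefinite matrix of trace one. Put
\[
H(x)=\sum_ix_iH_i,\qquad\eta(P)=\sum_iH_iPH_i,\qquad T(H)=\{(\Tr PH_i)_i:P\text{ a state}\}.
\]
The compact convex set $T(H)$ has support function $\lambda_{\max}(H(x))$ and lies in the unit ball. The regularizer in the next proof is a variant of the square root regularizer of~\cite{ALO}, and it is related to the potential used in~\cite{Kat}.

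\begin{lemma}\label{lm:width}
Let $H$ be admissible, let $P_0$ be a state, and let $\kappa\ge1$. Let $\mathcal C$ be the set of states $P$ with $\|\eta(P-P_0)\|_{\HS}\le\kappa/\sqrt D$. Then, for a standard Gaussian vector $\xi$,
\[
\mathbb E\max_{P\in\mathcal C}\Tr\big(PH(\xi)\big)\le10\sqrt\kappa.
\]
\end{lemma}

\begin{proof}
Let $W=\eta(P_0)$, so that $W\succeq0$ and $\Tr W\le1$. For $G\succ0$ and a state $P$, define
\[
\phi(G)=\Tr(WG)+\frac1D\Tr(G+G^{-1}-2I),\qquad R(P)=\min_{G\succ0}\big[\Tr(PG^{-1})+\phi(G)\big].
\]
Write $\widetilde P=P+I/D$ and $\widetilde W=W+I/D$. The minimum is attained at the unique positive definite solution $G_P$ of
\begin{equation}\label{eq:transport}
G\widetilde WG=\widetilde P.
\end{equation}
This solution is smooth in $P$ on a neighborhood of the set of states, so $R$ is smooth there with gradient $G_P^{-1}$. All three terms in the minimum are nonnegative. Comparison with $G=I$ gives
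\begin{equation}\label{eq:Rbound}
0\le\Tr(WG_P)\le R(P)\le2.
\end{equation}

Consider the convex function $\Psi(x)=\max_{P\in\mathcal C}[\Tr(PH(x))+R(P)]$. Fix $x$, let $P$ be a maximizer, and put $G=G_P$. Since $\mathcal C$ is convex, first-order optimality shows that $P$ also maximizes $P'\mapsto\Tr\big(P'(H(x)+G^{-1})\big)$ on $\mathcal C$. For small $h$, use $G'=(G^{-1}-H(h))^{-1}$ as a competitor in the definition of each $R(P')$. This gives
\begin{align*}
\Psi(x+h)&\le\Psi(x)+\phi(G')-\phi(G)\\
&=\Psi(x)+\Tr\big(PH(h)\big)+\Tr\big(\widetilde PH(h)GH(h)\big)+O(\|h\|_2^3),
\end{align*}
where we expanded the inverse and used \eqref{eq:transport}. The remainder is uniform in $x$, because $G_P$ ranges over a compact set of positive definite matrices. A convex function with such an upper bound is differentiable with a Lipschitz gradient. Moreover, $\nabla\Psi(x)=(\Tr PH_i)_i$, and almost everywhere
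\[
\Tr\nabla^2\Psi(x)\le2\Tr\big(\eta(\widetilde P)G\big).
\]

Let $Q$ be the positive part of $G-I$, so that $0\preceq Q\preceq G\preceq I+Q$. By \eqref{eq:transport}, $G^2-I\preceq DP$. Taking the trace over the spectral subspace on which $G>1$, we get $\|Q\|_{\HS}^2\le D$. Admissibility gives $\Tr\eta(\widetilde P)\le2$ and $\|\eta(I)\|_{\HS}^2\le D$. Together with \eqref{eq:Rbound}, these bounds yield
\begin{align*}
\Tr\big(\eta(\widetilde P)G\big)&\le\Tr\eta(\widetilde P)+\Tr(WQ)+\Tr\big(\eta(P-P_0)Q\big)+\frac1D\Tr\big(\eta(I)Q\big)\\
&\le2+2+\kappa+1\le6\kappa.
\end{align*}
By \eqref{eq:Rbound}, we also have $\max_{P\in\mathcal C}\Tr(PH(x))\le\Psi(x)\le\langle x,\nabla\Psi(x)\rangle+2$. Gaussian integration by parts now gives, for $t>0$,
\[
t\,\mathbb E\max_{P\in\mathcal C}\Tr\big(PH(\xi)\big)\le t^2\,\mathbb E\Tr\nabla^2\Psi(t\xi)+2\le12\kappa t^2+2.
\]
The choice $t=(6\kappa)^{-1/2}$ completes the proof.
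\end{proof}

\begin{lemma}\label{lm:entropy}
There is an absolute constant $c_3$ such that, for every admissible $H$ and every $r\ge1$,
\[
\log\Ncov\big(T(H),r/\sqrt D\big)\le c_3Dr^{-2/3}.
\]
\end{lemma}

\begin{proof}
Let $e(r)$ be the supremum of $D^{-1}\log\Ncov(T(H),r/\sqrt D)$ over all admissible families. Then $e(r)=0$ for $r\ge\sqrt D$. We show that, with an absolute constant $c$,
\begin{equation}\label{eq:rec}
e(r)\le2e(8r)+cr^{-2/3},\qquad r\ge1.
\end{equation}
Iterating \eqref{eq:rec} gives $e(r)\le cr^{-2/3}\sum_{j\ge0}2^j4^{-j}$, which proves the lemma.

An orthogonal change of the variable $x$ preserves admissibility and covering numbers, so we may assume that $\Tr(H_iH_j)=0$ for $i\ne j$. Put $v=r^{1/3}$ and $\mathcal J=\{i:\Tr H_i^2>v^2\}$, so that $|\mathcal J|\le Dr^{-2/3}$. Let $T'$ and $T''$ be the projections of $T(H)$ onto the coordinates inside and outside $\mathcal J$. It suffices to cover both at radius $r/(2\sqrt D)$ and to multiply the covering numbers.

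The set $T'$ is covered by at most $\exp(De(8r))$ balls of radius $8r/\sqrt D$ in dimension $|\mathcal J|$. By the volume bound, each of these is covered by $33^{|\mathcal J|}$ balls of radius $r/(2\sqrt D)$. Hence
\[
\log\Ncov\big(T',r/(2\sqrt D)\big)\le De(8r)+Dr^{-2/3}\log33.
\]

For $T''$, let $\eta$ be the map associated with the admissible family $(H_i)_{i\notin\mathcal J}$. Let $(N_\alpha)$ be an orthonormal basis of the Hermitian matrices, and put $H'_\alpha=\eta(N_\alpha)/v$. Since $\sum_\alpha N_\alpha WN_\alpha=\Tr(W)I$ for every matrix $W$,
\[
\sum_\alpha(H'_\alpha)^2=\frac1{v^2}\sum_{i,j\notin\mathcal J}\Tr(H_iH_j)H_iH_j\preceq\sum_iH_i^2.
\]
So $H'$ is admissible. As $\eta$ is self-adjoint, $T(H')$ is isometric to $\{\eta(P)/v:P\text{ a state}\}$. The states are therefore covered by at most $\exp(De(8r))$ sets $\mathcal C$ as in Lemma~\ref{lm:width}, with $\kappa=16rv$. Here we doubled the radius so that the centers are states. Applying Lemmas~\ref{lm:width} and~\ref{lm:gauss}(iii) to the image of each $\mathcal C$ in $T''$, we obtain
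\[
\log\Ncov\big(T'',r/(2\sqrt D)\big)\le De(8r)+400c_0D\kappa r^{-2}=De(8r)+6400c_0Dr^{-2/3}.
\]
Adding the two estimates proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cover}]
The matrices
\[
H_i=\frac1\sigma\begin{pmatrix}0&X_i\\X_i^*&0\end{pmatrix}
\]
form an admissible family for $D=2M$. Since $\lambda_{\max}(H(y))=\|X(y)\|/\sigma$, we have $T_X=\sigma T(H)$. Part (i) follows from Lemma~\ref{lm:entropy}, with $r\ge1$ chosen so that $2c_3r^{-2/3}\le\varepsilon$.

For (ii), we may replace $E$ by the span of $T_X$, because $\|X(y)\|$ depends only on the projection of $y$ onto this span. Then $T_X$ is a convex body with polar $\{\|X(\cdot)\|\le1\}$. Apply (i) with $\varepsilon/c_2$, and call the resulting constant $C'$. By Theorem~\ref{th:AMS}, the ball of radius $2\sqrt M$ is covered by at most $e^{\varepsilon M}$ translates of $\{\|X(\cdot)\|\le2c_1C'\sigma\}$. Since $\dim E\le2M$, this ball has Gaussian measure at least $\frac12$. By the upper bound in Lemma~\ref{lm:gauss}(i), the set $\{\|X(\cdot)\|\le2c_1C'\sigma\}$ has measure at least $\frac12e^{-\varepsilon M}$. Enlarging $C_\varepsilon$ if necessary, we obtain both statements with one constant.
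\end{proof}

\end{document}
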